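# Nonparametric Estimation of a Point Spread Function from an Unregistered Line Edge

Claude

*Autonomous unpublished manuscript*

**Abstract**

A blurred image can be restored only if the point spread function (psf) of the imaging device is available. Qiu (2008) estimates a circularly symmetric psf on a known disc from an $n\times n$ image of a line edge whose position is known exactly. We allow the line to lie at a different, arbitrary and unknown position in every column. For i.i.d. errors with finite variance and a psf of known Sobolev smoothness $s$, our estimator has mean integrated squared error $O(n^{-2s/(s+1)})$ if $s\ge1$, and $O((n\log n)^{-s})$ if $s<1$. Under Gaussian noise both rates are minimax, so the $n$ unknown positions leave the rate unchanged exactly when $s\geq 1$. At $s=1$, the smoothness assumed by Qiu, they increase the local Gaussian minimax constant, which we determine. For $s=1$ we also prove pointwise asymptotic normality, and we improve Qiu's almost sure rate for the line intensity from $n^{-2/3}\log n$ to $n^{-1}\sqrt{\log n}$. The rate $n^{-4/3}(\log n)^2$ stated in that paper for the psf is shown to be incorrect.

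*Key Words:* Abel transform; Camera calibration; Deconvolution; Image registration; Incidental parameters; Line edges; Minimax risk; Scan-line jitter.

## 1 Introduction

Every imaging device spreads the light from a point over a small neighborhood. This effect is commonly modeled as convolution with a density $h$, the *point spread function* (psf). Since $h$ and the true image cannot both be recovered from their convolution, devices are calibrated on simple objects, such as a thin line on a uniform background.

Qiu (2008) studies this calibration problem for a circularly symmetric psf. A horizontal line of intensity $A$ at height $1/2$ produces the observations
$$Z_{ij}=A\,g(y_j-\tfrac12)+\varepsilon_{ij},\qquad g(y)=\int h(x,y)\,dx,\qquad y_j=j/n, \tag{1.1}$$
for $i,j=1,\dots,n$. He fits $J$ cosine terms by least squares. His Theorem 3.1 assumes that $h$ is differentiable with a square integrable gradient and that the errors are i.i.d. with finite variance. For $J\asymp n^{2/3}$, it asserts the almost sure rates $n^{-4/3}(\log n)^2$ for the integrated squared error (ISE) and $n^{-2/3}\log n$ for $A$, together with asymptotic normality.

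Model (1.1) requires the position of the line to be known, and to be the same in all columns. When an image is acquired one scan line at a time, vibration and timing errors displace the scan lines relative to one another. This leads to the model
$$Z_{ij}=A\,g(y_j-\tau_i)+\varepsilon_{ij}, \tag{1.2}$$
where $\tau_1,\dots,\tau_n$ are unknown and need not follow any curve or distribution. They are incidental parameters in the sense of Neyman and Scott (1948). For a smooth psf, each can be estimated only to within order $n^{-1/2}$, that is, $\sqrt n$ pixels. So aligning and averaging the columns introduces a second blur.

Two bodies of earlier work are relevant. The first concerns inverse problems with known geometry. Recovering $h$ from $g$ is Abel inversion, and the rate $n^{-2s/(s+1)}$ is the standard one for a problem with this degree of ill-posedness. For rates in such problems, see Donoho (1995), Hall *et al.* (2003), Johnstone and Paul (2014), and del Álamo and Munk (2019). For exact constants, see Pinsker (1980) and Cavalier and Tsybakov (2002). Hall and Qiu (2007) estimate a psf from a known test pattern. These results do not allow unknown displacements.

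The second concerns shifted curves. Bigot and Gadat (2010) treat random shifts with a known density by deconvolution. The closest work is Bigot and Gendre (2013), who align and average curves, and attain the known-shift rate when the curves are few relative to the number of points on each. Dou *et al.* (2024) obtain minimax rates in multireference alignment for signals whose Fourier coefficients are bounded below. We are not aware of a result that determines the minimax risk of (1.2) over smoothness classes.

In this paper, we determine that risk up to a constant for every $s>0$ under Gaussian noise, using an estimator whose error bounds need only a finite variance. There is a transition at $s=1$. Above it the unknown positions do not affect the rate, and below it they cost a power of $n$. At $s=1$ they cost a constant factor, which we compute locally. Since (1.1) is a special case of (1.2), we obtain a counterpart of each of the four conclusions of Qiu's theorem without knowing where the line is. His ISE rate has to be corrected rather than improved: it fails for his estimator, and the minimax rate at $s=1$ is $n^{-1}$ even in model (1.1).

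The procedure is described in Section 2, and its properties are stated in Section 3. Section 4 contains some remarks. All proofs are in the Appendix.

## 2 Nonparametric estimation of the point spread function

We formulate the problem in Section 2.1, construct the estimator in Section 2.2, and give two variants in Section 2.3.

### 2.1 A line edge with unknown positions

Fix $0<r<r_0<1/2$, and let $\mathcal D$ be the disc of known radius $r$ about the origin. A *psf* is a circularly symmetric probability density that vanishes outside $\mathcal D$. We observe (1.2), where $A>0$ and
$$\tau=(\tau_1,\dots,\tau_n)\in\mathcal T_n=[r_0,1-r_0]^n.$$
Thus the blurred line stays inside the image. The errors are i.i.d., with a law that does not depend on $n$, mean $0$, and variance $\sigma^2\in(0,\infty)$.

Write $\|\cdot\|$ for the $L^2$ norm. Let $\mathcal H^s(L)$ be the set of psfs with Sobolev norm $\|h\|_{H^s(\mathcal D)}\le L$. Such a psf may jump at the rim of $\mathcal D$, as in defocus blur. Its projection $g$ has a continuous version, which we always use.

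For a circularly symmetric $f$, let $\mathcal Ff(\omega)$ be its Fourier transform at a frequency of modulus $\omega$. Then
$$G(\omega):=\mathcal Fh(\omega)=\int g(y)\cos(\omega y)\,dy .$$

### 2.2 Estimation of the psf $h$

We describe the procedure for $m$ columns. Unless stated otherwise, $m=n$.

The odd-numbered pixels are used to locate the line. For $a=1,3$, let $\bar y_a$ be the mean of those $y_j$ with $j\equiv a \pmod 4$. Define
$$\widetilde A=\frac{2}{mn}\sum_{i=1}^m\sum_{j\text{ odd}}Z_{ij},\qquad
\widehat\tau_{ia}=\bar y_a+\frac{4}{n\widetilde A}\sum_{j\equiv a\ (\mathrm{mod}\ 4)}(y_j-\bar y_a)Z_{ij},$$
with $\widehat\tau_{ia}=1/2$ if $\widetilde A=0$. Put
$$\widehat\tau_i=(\widehat\tau_{i1}+\widehat\tau_{i3})/2,\qquad \widehat d_i=(\widehat\tau_{i1}-\widehat\tau_{i3})/2.$$

The weights $y_j-\bar y_a$ occur in pairs of opposite sign. The leading error in each centroid is therefore symmetric, whatever the noise law, and it does not depend on $\tau_i$ or $h$. So, up to a small remainder, the observable $\widehat d_i$ has the same distribution as the alignment error $\widehat\tau_i-\tau_i$. Deconvolution by means of differences of replicates is known from measurement error problems (Delaigle *et al.* 2008).

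The even-numbered pixels are used to estimate $G$. Define
$$S(\omega)=\frac2{mn}\sum_{i=1}^m\sum_{j\text{ even}}Z_{ij}\cos\{\omega(y_j-\widehat\tau_i)\},\qquad
\widehat\phi(\omega)=\frac1m\sum_{i=1}^m\cos(\omega\widehat d_i),$$
$$Q(\omega)=\max\{\widetilde A\widehat\phi(\omega),\,n^{-b}\},\qquad Y(\omega)=S(\omega)/Q(\omega).$$
Finally, $\widehat h$ is the circularly symmetric $f\in H^s(\mathcal D)$, extended by zero, that minimizes
$$\frac1{2\pi}\int_0^K\{Y(\omega)-\mathcal Ff(\omega)\}^2\omega\,d\omega+K^{-2s}\|f\|^2_{H^s(\mathcal D)}. \tag{2.1}$$
The parameters are
$$\begin{aligned}
K&=(mn)^{1/(2s+2)},& b&=1/(4s+4),&&\text{if }s\ge1,\\
K&=c_*\sqrt{n\log n},& b&=s(1-s)/8,&&\text{if }s<1,
\end{aligned}\tag{2.2}$$
where $0<c_*\le\sqrt{6b}\,A/\sigma$. Neither $A$ nor $\sigma$ is needed when $s\ge1$. When $s<1$, a lower bound on $A/\sigma$ is enough. Projecting $\widehat h$ onto the closed convex set of square integrable psfs makes it a density and cannot increase its ISE.

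### 2.3 Two variants

To obtain almost sure bounds with only two moments, we use the median device of Nemirovsky and Yudin (1983). Form $\lceil16\log n\rceil$ disjoint groups of $m=\lfloor n/\lceil16\log n\rceil\rfloor$ columns, and compute $\widehat h$ and $\widetilde A$ in each group. Around each estimate of $h$, take the smallest closed $L^2$ ball that contains more than half of the estimates. Let $\widehat h_{\rm med}$ be an estimate whose ball is smallest, and let $\widehat A_{\rm med}$ be a median of the values of $\widetilde A$.

For inference at a point $\mathbf x$, fix an even function $W\in C^\infty(R)$ that is supported in $[-1,1]$ and equals $1$ near $0$. With $m=n$ and $b=1/8$, define
$$\check h(\mathbf x)=\frac1{2\pi}\int_0^K W(\omega/K)\,Y(\omega)J_0(\omega|\mathbf x|)\,\omega\,d\omega. \tag{2.3}$$
Here $J_k$ denotes a Bessel function, $K=n^{1/2}$ if $\mathbf x\ne0$, and $K=n^{2/5}$ if $\mathbf x=0$. For inference on $A$, we use $\widehat A=n^{-2}\sum_{i,j}Z_{ij}$.

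## 3 Statistical Properties

Put $v_0=\sigma^2/(6A^2)$ and
$$\psi_n(s)=\begin{cases}n^{-2s/(s+1)},&s\ge1,\\ (n\log n)^{-s},&0<s<1.\end{cases}$$
In Theorem 3.1, the positions may change arbitrarily with $n$. The almost sure statements hold for every joint distribution of the images of different sizes.

**Theorem 3.1** *Assume the model of Section 2.1.*

*(i) For all $s,L>0$,*
$$\sup_{h\in\mathcal H^s(L)}\ \sup_{\tau\in\mathcal T_n}E\|\widehat h-h\|^2=O(\psi_n(s)).$$
*For each $h\in\mathcal H^s(L)$, almost surely, $\|\widehat h_{\rm med}-h\|^2$ is $O((n^{-2}\log n)^{s/(s+1)})$ if $s\ge1$, and $O(\psi_n(s))$ if $s<1$.*

*(ii) Let $h\in H^1(\mathcal D)$ be differentiable at $\mathbf x$. If $0<|\mathbf x|<r$, then*
$$n^{1/2}\{\check h(\mathbf x)-h(\mathbf x)\}\xrightarrow{D}N\Big(0,\ \frac{\sigma^2}{2\pi^2A^2|\mathbf x|}\int_0^1zW(z)^2e^{v_0z^2}dz\Big).$$
*If $\mathbf x=0$, then*
$$n^{2/5}\{\check h(0)-h(0)\}\xrightarrow{D}N\Big(0,\ \frac{\sigma^2}{2\pi A^2}\int_0^1z^2W(z)^2dz\Big).$$

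*(iii) If $h\in H^1(\mathcal D)$, then $\widehat A_{\rm med}=A+O(n^{-1}\sqrt{\log n})$ almost surely, and $n(\widehat A-A)\xrightarrow{D}N(0,\sigma^2)$.*

The next theorem shows that the risk bound in (i) has the right order, including its logarithm.

**Theorem 3.2** *Let the errors be Gaussian and let $s>0$. There is an $L_0=L_0(s,r)$ such that, for $L\ge L_0$,*
$$\liminf_{n\to\infty}\ \psi_n(s)^{-1}\inf_{\widetilde h}\sup_{h\in\mathcal H^s(L)}\sup_{\tau\in\mathcal T_n}E\|\widetilde h-h\|^2>0 .$$
*The infimum is over all estimators, including those that use $A$ and $\sigma$. For $s\ge1$, the bound also holds in model (1.1).*

If $\tau$ and $A$ are known, the rate $n^{-2s/(s+1)}$ is attainable for $s<1$ as well (Remark B.1). For example, at $s=1/2$, not knowing the positions changes $n^{-2/3}$ into $(n\log n)^{-1/2}$.

At $s=1$, the optimal bandwidth and the alignment error are both of order $n^{-1/2}$, and the cost appears in the constant. Fix a psf $h_0\in C^\infty(R^2)$ that is positive inside $\mathcal D$, and let $g_0$ be its projection. Let $\mathcal N_n$ be the set of psfs $h\in H^1(R^2)$ with
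$$\|\nabla(h-h_0)\|\le L,\qquad \|h-h_0\|\le1/\log n .$$
For $v\ge0$, define
$$P(v)=\min_{\kappa>0}\Big\{\frac{L^2}{\kappa^2}+c_0\int_0^\kappa z\Big(1-\frac z\kappa\Big)^2e^{vz^2}dz\Big\},\qquad c_0=\frac{r\sigma^2}{2\pi A^2}. \tag{3.1}$$

**Theorem 3.3** *Let the errors be Gaussian, and let $h_0$, $L>0$, $A$ and $\sigma$ be given. Then*
$$\lim_{n\to\infty}\ n\inf_{\widetilde h}\sup_{h\in\mathcal N_n}\sup_{\tau\in\mathcal T_n}E\|\widetilde h-h\|^2=P(v),\qquad v=\frac{\sigma^2}{A^2\|g_0'\|^2}.$$

The function $P$ is strictly increasing. With the alignment steps deleted, the same proof gives the Pinsker constant $P(0)=L\sqrt{c_0/3}$ for model (1.1). The number $v/n$ is the asymptotic Cramér–Rao bound for one position. Thus the unknown positions multiply the effective noise variance at frequency $z\sqrt n$ by $e^{vz^2}$, and no method of registration avoids this loss.

By Theorem 3.2, no estimator attains mean ISE $n^{-4/3}(\log n)^2$ uniformly on $\mathcal H^1(L)$ for $L\ge L_0$. For Qiu's estimator, that rate fails at every single psf.

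**Proposition 3.4** *Consider model (1.1) with Gaussian errors and any square integrable psf with continuous projection. Let $\widehat h_J$ and $\widehat A_J$ be the cosine-series estimators of Qiu (2008). Assume that their design matrix has full column rank and that $J\to\infty$. Then, for some $c>0$,*
$$\Pr\Big\{\widehat A_J^{\,2}\,\|\widehat h_J-h\|^2\ge\frac{cJ^2}{n^2\log J}\Big\}\to1 .$$

For $J\asymp n^{2/3}$, this lower bound is of order $n^{-2/3}/\log n$. Hence assertions (3.1) and (3.3) of Qiu (2008) cannot both hold. The proof given there does not account for the small eigenvalues of the design matrix.

## 4 Concluding Remarks

A circularly symmetric psf with one square integrable derivative can be estimated at the optimal rate from a line edge whose position is unknown in every column. Less smoothness does not suffice for the known-position rate.

Our procedure uses $r$ and $s$, and it assumes that $A$ is the same in all columns. The estimator that attains the constant in Theorem 3.3 also uses $h_0$, $L$, $A$ and $\sigma$. Adaptive versions, and the exact constant for $s<1$, are left open. Model (1.2) describes displacement after blurring, so it does not cover a curved stroke in the true image. We have not studied finite-sample performance.

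## Appendix

Throughout, $n$ is large. Constants $C$ and $c$ may change from line to line. They do not depend on $n$, on $\tau$, or on $h$ within the class under discussion.

### A Two auxiliary lemmas

For a function $u$ on the line, write $\widehat u$ for its Fourier transform, and put $\|u\|_{(\alpha)}^2=(2\pi)^{-1}\int|\omega|^{2\alpha}|\widehat u|^2$. If $f$ is circularly symmetric with projection $u$, Plancherel's theorem gives
$$\|(-\Delta)^{s/2}f\|^2=\frac1{2\pi}\int_0^\infty\omega^{2s+1}(\mathcal Ff)^2d\omega=\tfrac12\|u\|^2_{(s+1/2)},\qquad s\ge0. \tag{A.1}$$

Let $0<\beta<\min(s,1/2)$. Extension by zero is bounded from $H^\beta(\mathcal D)$ to $H^\beta(R^2)$. Combining this with the Sobolev interpolation inequality (for both, see Lions and Magenes 1972, Chapter 1), we have
$$\|f\|_{H^\beta(R^2)}\le C\|f\|^{1-\beta/s}\|f\|_{H^s(\mathcal D)}^{\beta/s}. \tag{A.2}$$
Since $|G|\le1$, it follows that $g$ is bounded in $H^{\beta+1/2}(R)$, uniformly on $\mathcal H^s(L)$.

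If $s\ge1$, subtracting the boundary value $c_h$ of $h$ gives
$$h=h_1+c_h1_{\mathcal D},\qquad \|h_1\|_{H^1(R^2)}+|c_h|\le C,\qquad \mathcal F1_{\mathcal D}(\omega)=2\pi rJ_1(r\omega)/\omega. \tag{A.3}$$

**Lemma A.1** *Fix an integer $p\ge1$ and $\alpha>1/2$. Let $u$ be supported in $[-1,1]$, with $\|u\|_{H^\alpha}\le C$. There is a function $R$ on $[-\pi n/p,\pi n/p]$ such that, for every real $a$,*
$$\Big|\frac pn\sum_{y\in a+(p/n)\mathbb Z}u(y)e^{-i\omega y}-\widehat u(\omega)\Big|\le R(\omega),\qquad \sup R^2+\int R^2\le Cn^{-2\alpha}.$$
*If $h\in\mathcal H^1(L)$ and $u(y)$ is $g(y)$ or $yg(y)$, then also $\sup R\le Cn^{-3/2}$.*

*Proof.* By Poisson summation, we can take $R(\omega)=\sum_{k\ne0}|\widehat u(\omega_k)|$, where $\omega_k=\omega+2\pi kn/p$. The Cauchy–Schwarz inequality gives
$$R(\omega)^2\le Cn^{-2\alpha}\sum_{k\neq0}|\omega_k|^{2\alpha}|\widehat u(\omega_k)|^2.$$
Integrating gives the bound on $\int R^2$. For the supremum, use
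$$|\widehat u(\omega_k)|^2\le C\int_{\omega_k-1}^{\omega_k+1}(|\widehat u|^2+|\widehat u'|^2)$$
and the fact that $yu(y)$ is also bounded in $H^\alpha$. For the last assertion, apply this to the projection of $h_1$ in (A.3), with $\alpha=3/2$. The remaining part is handled directly, since $\mathcal F1_{\mathcal D}$ and its derivative are $O(\omega^{-3/2})$. ∎

**Lemma A.2** *For $h\in\mathcal H^s(L)$ and $K\ge1$, the minimizer of (2.1) satisfies*
$$\|\widehat h-h\|^2\le C\Big\{\int_0^K(Y-G)^2\omega\,d\omega+K^{-2s}\Big\}.$$

*Proof.* Let $U$ be the quantity in braces, and let $f=\widehat h-h$. Comparing the values of (2.1) at $\widehat h$ and $h$ gives
$$\int_0^K(\mathcal Ff)^2\omega\,d\omega+K^{-2s}\|f\|^2_{H^s(\mathcal D)}\le CU.$$
By (A.2) and Young's inequality,
$$\frac1{2\pi}\int_K^\infty(\mathcal Ff)^2\omega\,d\omega\le K^{-2\beta}\|f\|_{H^\beta(R^2)}^2\le\tfrac12\|f\|^2+CK^{-2s}\|f\|^2_{H^s(\mathcal D)}.$$
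Adding the two frequency ranges gives $\|f\|^2\le CU$. ∎

### B Proof of Theorem 3.1

We allow $cn/\log n\le m\le n$. Take $\beta=1/2-1/(8s+8)$ if $s\ge1$, and $\beta=0.45s$ if $s<1$. Then $b<\beta<\min(s,1/2)$ and $(mn)^{-1}\le Cn^{-1-2\beta}$.

**The alignment errors.** Put
$$D_{ia}=\frac4n\sum_{j\equiv a\ (\mathrm{mod}\ 4)}(y_j-\bar y_a)\varepsilon_{ij},\qquad
\delta_i=\frac{D_{i1}+D_{i3}}{2A},\qquad\delta_i'=\frac{D_{i1}-D_{i3}}{2A}.$$
The variables $D_{i1}$ and $D_{i3}$ are independent and symmetric. So $(\delta_i)$ and $(\delta_i')$ are each i.i.d., with the same real characteristic function $\phi$, and $nE\delta_i^2\to v_0$.

Pairing opposite weights expresses $\phi(\omega)$ as a product of factors $|Ee^{it\varepsilon_{11}}|^2\ge1-\sigma^2t^2$. In these factors $|t|\le C\omega/n$, and the numbers $\sigma^2t^2$ sum to $\omega^2E\delta_i^2/2$. Hence, uniformly on $[0,K]$,
$$\phi(\omega)\ge\exp\{-(1+o(1))v_0\omega^2/(2n)\}. \tag{B.1}$$
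By (2.2), $A\phi\ge n^{-b}$ on $[0,K]$. If $K\le\sqrt n$, then $\phi\ge c$ there.

Write $\widehat\tau_i-\tau_i=\delta_i+e_i$ and $\widehat d_i=\delta_i'+e_i'$. Let $\epsilon_n=n^{-1/2-\beta}$ if $s<1$, and $\epsilon_n=n^{-3/2}$ if $s\ge1$. Lemma A.1 at $\omega=0$ gives
$$E(\widetilde A-A)^2\le C\{\epsilon_n^2+(mn)^{-1}\}. \tag{B.2}$$
On the event $\widetilde A\ge A/2$, it also gives
$$|e_i|+|e_i'|\le C\{\epsilon_n+|\widetilde A-A|(1+|D_{i1}|+|D_{i3}|)\}. \tag{B.3}$$
By Chebyshev's inequality, outside an event of probability $C/(mn)$ we have both $\widetilde A\ge A/2$ and $m^{-1}\sum_i(|D_{i1}|+|D_{i3}|)\le1$.

Let $\phi_n(\omega)=m^{-1}\sum_i\cos\{\omega(\widehat\tau_i-\tau_i)\}$. The cosine is bounded and Lipschitz, and $\operatorname{Var}\cos(\omega\delta_i)\le C\omega^2/n$. So (B.2) and (B.3) imply
$$E(\phi_n-\phi)^2+E(Q-A\phi)^2\le C(1+\omega^2)n^{-1-2\beta},\qquad 0\le\omega\le K. \tag{B.4}$$
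Here we used $|Q-A\phi|\le|\widetilde A\widehat\phi-A\phi|$, which holds because $A\phi\ge n^{-b}$.

**Part (i).** By Lemma A.1, $S=AG\phi_n+R_1+N$, where $|R_1|\le AR$ and $N$ is obtained from $S$ by replacing $Z_{ij}$ with $\varepsilon_{ij}$. Thus
$$Y-G=\frac{G(A\phi_n-Q)+R_1+N}{Q}. \tag{B.5}$$
Given the odd-numbered pixels, $Q$ is fixed, and $N$ has mean zero and variance at most $2\sigma^2/(mn)$. By (B.4) and $b<\beta$,
$$E(A\phi/Q)^2\le2+2n^{2b}E(Q-A\phi)^2\le C.$$
Also, $\int_0^KG^2(1+\omega^2)\omega\,d\omega\le CK^{2-2\beta}$ and $\int_0^KR^2\omega\,d\omega\le CKn^{-1-2\beta}$. Therefore
$$E\int_0^K(Y-G)^2\omega\,d\omega\le \frac{CK^2}{mn\,\min_{[0,K]}\phi^2}+Cn^{2b-1-2\beta}K^{2-2\beta}. \tag{B.6}$$

If $s\ge1$, the first term is $O(K^{-2s})$. The second is of smaller order, because
$$2b+1-2\beta=\frac{3}{4(s+1)}<\frac{2\beta}{s+1}.$$
If $s<1$, the two terms are at most $n^{2b-1+o(1)}$ and $n^{2b-3\beta+o(1)}$. Both $2b-1$ and $2b-3\beta$ are strictly less than $-s$. In either case, Lemma A.2 gives $E\|\widehat h-h\|^2\le CK^{-2s}$. Taking $m=n$ proves the risk bound.

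By Markov's inequality, each group estimate of Section 2.3 is within $\rho=2\sqrt C K^{-s}$ of $h$ with probability at least $3/4$. By Hoeffding's inequality, more than half of them are, except with probability $n^{-2}$. In that case the ball of $\widehat h_{\rm med}$ has radius at most $2\rho$ and contains one of these estimates, so $\|\widehat h_{\rm med}-h\|\le3\rho$. The Borel–Cantelli lemma completes part (i).

**Remark B.1** Suppose that $\tau$ and $A$ are known and $s<1$. Take $\widehat\tau_i=\tau_i$, $Q=A$, $K=n^{1/(s+1)}$ and $\beta=s/2$. Then (B.5) and Lemma A.2 bound the risk by $C(K^2n^{-2}+Kn^{-1-s}+K^{-2s})=O(n^{-2s/(s+1)})$.

**Part (iii).** The same median argument, applied to (B.2), gives the almost sure bound. Lemma A.1 gives $\widehat A=A+O(n^{-3/2})+n^{-2}\sum\varepsilon_{ij}$, and the central limit theorem applies.

**Part (ii).** Now $m=n$, $s=1$ and $K\le\sqrt n$. Replacing $Y$ by $G$ in (2.3) gives the convolution of $h$ with a symmetric Schwartz kernel of mass one and bandwidth $1/K$. By differentiability, this equals $h(\mathbf x)+o(1/K)$. It remains to treat the three terms in (B.5).

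We have
$$|(\delta+e)\sin\{\omega(\delta+e)\}-\delta\sin(\omega\delta)|\le|e|(1+\omega|\delta|).$$
By (B.2) and (B.3), $n^{-1}\sum|e_i|(1+K|\delta_i|)=O_p(1/n)$, and likewise with primes. Also, the average of the variables $\delta_i\sin(\omega\delta_i)$ has variance $O(n^{-2})$. Hence
$$\|\phi_n'-\phi'\|_{L^2(0,K)}+\|\widehat\phi'-\phi'\|_{L^2(0,K)}=O_p(\sqrt K/n). \tag{B.7}$$
All three functions equal $1$ at $0$, so $\phi_n-\phi$ and $\widehat\phi-\phi$ tend to zero uniformly on $[0,K]$, in probability. With probability tending to one, $Q=\widetilde A\widehat\phi\ge c$ on that interval. Since $n^{-1}\sum\widehat d_i^{\,2}=O_p(1/n)$,
$$\sup_{[0,K]}|Q^{(k)}|=O_p(K^{-k}),\qquad k=1,2. \tag{B.8}$$

Put $M(\omega)=W(\omega/K)(A\phi_n/Q-1)$. By (B.2), (B.7) and (B.8),
$$\sup_{[0,K]}\frac{|M(\omega)|}{\sqrt{1+\omega}}+\|M'\|_{L^2(0,K)}=O_p(\sqrt K/n).$$
The first term in (B.5) contributes $(2\pi)^{-1}\int_0^K MGJ_0(\omega|\mathbf x|)\omega\,d\omega$. Split $G$ according to (A.3). By the Cauchy–Schwarz inequality, the part due to $h_1$ is
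$$O_p(\sqrt K/n)\,\|J_0(|\mathbf x|\,\cdot)\|_{L^2(0,K)}.$$
This is $O_p(\sqrt{K\log K}/n)$ for $\mathbf x\ne0$, and $O_p(K/n)$ for $\mathbf x=0$.

Since $|\mathbf x|<r$, the large-argument expansions of the Bessel functions give
$$\int_\omega^\infty J_1(rz)J_0(|\mathbf x|z)\,dz=O((1+\omega)^{-1/2}).$$
One integration by parts therefore bounds the part due to $1_{\mathcal D}$ by $O_p(\sqrt{K\log K}/n)$. The term $R_1$ contributes $O_p(n^{-3/2}K^{3/2})$ for $\mathbf x\ne0$, and $O_p(n^{-3/2}K^2)$ for $\mathbf x=0$. All these quantities are $o_p(1/K)$.

The term $N$ contributes $2n^{-2}\sum_i\sum_{j\text{ even}}\varepsilon_{ij}k_{\mathbf x}(y_j-\widehat\tau_i)$, where
$$k_{\mathbf x}(y)=\frac1{2\pi}\int_0^K\Lambda(\omega)J_0(\omega|\mathbf x|)\cos(\omega y)\,\omega\,d\omega,\qquad\Lambda(\omega)=\frac{W(\omega/K)}{Q(\omega)}.$$
This function is band-limited. So for any fixed $p$ and any $a$, the sampling theorem and Plancherel's theorem give
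$$\frac pn\sum_{y\in a+(p/n)\mathbb Z}k_{\mathbf x}(y)^2=\|k_{\mathbf x}\|^2=\frac1{4\pi}\int_0^K\Lambda(\omega)^2J_0(\omega|\mathbf x|)^2\omega^2d\omega. \tag{B.9}$$

By (B.8) and two integrations by parts, $\int_0^K\Lambda(\omega)\cos(\omega y)\,\omega\,d\omega=O_p(y^{-2})$, uniformly in $y$. Multiplication by $J_0(\omega|\mathbf x|)$ averages translates of this function by at most $|\mathbf x|$. Hence $k_{\mathbf x}(y)=O_p(y^{-2})$ uniformly for $|y|\ge r$.

All but a fraction $o_p(1)$ of the $\widehat\tau_i$ lie in $[r,1-r]$. For these, the lattice points outside the image contribute only $O_p(1)$ to (B.9), whereas $\|k_{\mathbf x}\|^2\ge cK^2$ with probability tending to one. So the conditional variance of the noise term, given the odd-numbered pixels, is
$$2\sigma^2n^{-2}\|k_{\mathbf x}\|^2(1+o_p(1)).$$

By the central limit theorem for $\delta_i$, $Q(Kz)$ converges in probability, uniformly on $[0,1]$. The limit is $Ae^{-v_0z^2/2}$ if $\mathbf x\neq0$, and $A$ if $\mathbf x=0$. Inserting this and $J_0(z)^2=(1+\sin2z)/(\pi z)+O(z^{-2})$ into (B.9) yields the stated variances. Finally, the ratio of the largest weight to the conditional standard deviation is $O_p(K/n)$. Lindeberg's theorem, applied conditionally, completes the proof. ∎

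### C Proof of Theorem 3.2

Fix $h_0$ as in Section 3. Take a nonzero even $q\in C^\infty(R)$, with $0\le q\le1$ and compact support in $\{0<|y|<r\}$. Put $\varrho=\|q\|^2/(2r)$. For $\omega\ge1$, define
$$u_\omega(y)=\sqrt{\frac2{r\omega^3}}\ \{q(y)\sin\omega y\}',\qquad f_\omega(\mathbf x)=-\frac1\pi\int_{|\mathbf x|}^\infty\frac{u_\omega'(y)\,dy}{\sqrt{y^2-|\mathbf x|^2}}.$$
By Abel's inversion formula, $f_\omega$ has projection $u_\omega$. It has integral zero, and it is supported in a fixed smaller disc, on which $h_0\ge c$.

**Lemma C.1** *We have $\sup|f_\omega|\le C$, $\|f_\omega\|_{H^s(R^2)}\le C\omega^s$, and $\|f_\omega\|^2\to\varrho$ as $\omega\to\infty$. Moreover, let $\omega_l=\pi l/r$. For every $\alpha\ge0$ and every finite sum over $\omega_l\ge\omega_*\ge1$,*
$$\Big\|\sum\theta_lu_{\omega_l}\Big\|_{(\alpha)}^2\le2\Big(1+\frac {C_\alpha}{\omega_*}\Big)\sum\omega_l^{2\alpha-1}\theta_l^2. \tag{C.1}$$

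*Proof.* On the support of $q$, the kernel in the definition of $f_\omega$ is at most $C(y-|\mathbf x|)^{-1/2}$. Split the integral at $y=|\mathbf x|+1/\omega$. Bound the first part using $|u_\omega'|\le C\omega^{1/2}$. Bound the second using the second mean value theorem and $|u_\omega|\le C\omega^{-1/2}$. Both parts are $O(1)$.

Next,
$$u_\omega=\sqrt{2/(r\omega)}\,(q\cos\omega y+\omega^{-1}q'\sin\omega y).$$
Its Fourier transform consists of translates of Schwartz functions to $\pm\omega$. So (A.1) gives the two norm statements.

The sum in (C.1) equals $(qT)'$, where $T$ is a sine polynomial with $\|T^{(\alpha+1)}\|^2_{L^2(-r,r)}=2\sum\omega_l^{2\alpha-1}\theta_l^2$ for integer $\alpha$. Leibniz's rule proves (C.1) for integer $\alpha$, because each derivative that falls on $q$ saves a factor $1/\omega_*$. Interpolation between weighted $L^2$ spaces gives the other values. ∎

**The case $s\ge1$.** We use the van Trees inequality (Gill and Levit 1995). Suppose a regular model has Fisher information at most $I$, and $\theta$ has a smooth, compactly supported prior density with Fisher information $I_0$. Then every estimator of an affine function $a\theta+a'$ has Bayes quadratic risk at least $a^2/(I+I_0)$.

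Fix $\eta>0$. Let $\Theta_l$ be i.i.d., with a smooth, symmetric, compactly supported density of variance $1$ and Fisher information at most $1+\eta$. Put
$$\theta_l=\rho_l\Theta_l,\qquad h_\theta=h_0+\sum\theta_lf_{\omega_l},$$
where the smallest frequency in the sum tends to infinity.

By (C.1) with $\alpha=1/2$ and duality, $\sum\langle f,f_{\omega_l}\rangle^2\le(1+o(1))\|f\|^2$ for every $f$. Apply the van Trees inequality to each $\langle h_\theta,f_{\omega_l}\rangle$, conditionally on the other coordinates. If $I_l$ bounds the information on $\theta_l$, the Bayes risk satisfies
$$E\|\widetilde h-h_\theta\|^2\ge(1-o(1))\varrho^2\sum_l\frac1{I_l+(1+\eta)\rho_l^{-2}}. \tag{C.2}$$

Take $\tau_i=1/2$, $K=n^{1/(s+1)}$, $\omega_l\in[K,2K]$ and $\rho_l=\sqrt K/n$. Lemma C.1 gives
$$\|h_\theta-h_0\|_{H^s}\le C,\qquad \sup|h_\theta-h_0|\le CK^{3/2}/n\to0.$$
So $h_\theta\in\mathcal H^s(L_0)$ for a suitable $L_0$. We can take $I_l=Cn^2/K$, and (C.2) is then at least $cK^2/n^2=c\psi_n(s)$.

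**The case $s<1$.** We show that small random displacements hide the sign of a rapid oscillation. Put
$$\ell=\log n,\qquad N=\lceil3\ell\rceil,\qquad z=C_1\sqrt N,\qquad K=z\sqrt n,$$
where $C_1\ge\pi$ is chosen below. The psfs $h_\pm=h_0\pm K^{-s}f_K$ belong to $\mathcal H^s(L_0)$ for a suitable $L_0$, and $\|h_+-h_-\|^2\ge c\psi_n(s)$.

Let $\tau_i=1/2+T_i/\sqrt n$, where the $T_i$ are independent standard normal variables conditioned on $|T_i|\le\ell$. Let $p_\pm$ be the resulting density of one column divided by $\sigma$. It suffices to prove that
$$\|p_+-p_-\|_1=o(1/n). \tag{C.3}$$
The laws of the two images then have total variation distance $o(1)$, and Le Cam's two-point bound gives the theorem.

Write $x_j=y_j-1/2$. Given $T_i=t$, the mean of the standardized column has coordinates
$$\frac A\sigma\Big[g_0(x_j-t/\sqrt n)+\operatorname{Re}\{V(x_j-t/\sqrt n)e^{iKx_j}e^{-i\vartheta}\}\Big].$$
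Here $\vartheta=zt$ under $h_+$, and $\vartheta=zt+\pi$ under $h_-$. The envelope $V=K^{-s}\sqrt{2/(rK)}\,(q-iq'/K)$ has derivatives bounded uniformly in $K\geq1$.

Treat $\vartheta$ as a separate real variable. Replace $g_0(x_j-t/\sqrt n)$ and $V(x_j-t/\sqrt n)$ by their Taylor polynomials of degree four in $t$, and call the resulting vector $\mu(t,\vartheta)$. For $|t|\le\ell$, this changes the mean by at most $C\ell^5n^{-2}$ in Euclidean norm. It therefore changes $p_\pm$ by $o(1/n)$ in $L^1$.

The vector $\mu(t,\vartheta)$ is a polynomial in $t$ with real coefficients. For complex $|t|\le3\ell$, it satisfies $|\partial_t\mu|\le C$, and hence $|\operatorname{Im}\mu|\le C|\operatorname{Im}t|$.

Let $\varphi_k$ be the standard normal density on $R^k$, continued analytically. Define an entire function of $t$ with values in $L^1(R^n)$ by
$$F(t,\vartheta)=\varphi_1(t)\{\varphi_n(\cdot-\mu(t,\vartheta))-\varphi_n(\cdot-\mu(t,\vartheta+\pi))\}.$$
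We have $\|\varphi_n(\cdot-\mu)\|_1=e^{|\operatorname{Im}\mu|^2/2}$ and $|\varphi_1(t)|\le e^{(\operatorname{Im}t)^2/2}$. Cauchy's estimate on circles of radius $\sqrt N$ therefore gives
$$\|\partial_t^NF(t,\vartheta)\|_1\le2N^{N/2}e^{C_2N},\qquad -2\ell\le t\le2\ell, \tag{C.4}$$
where $C_2$ does not depend on $C_1$ or $\vartheta$.

It remains to bound $\Delta=\int_{-\ell}^\ell F(t,zt)\,dt$. Note that $F(t,\vartheta+\pi)=-F(t,\vartheta)$. For $0\le k\le N$, we have $k\pi/z\le\ell/2$, and a change of variable gives
$$\Delta=(-1)^k\int_{-\ell}^\ell F(t+k\pi/z,\,zt)\,dt+O(e^{-\ell^2/8})$$
in $L^1$. Average these identities with weights $2^{-N}\binom Nk$. The integrand becomes $2^{-N}$ times an $N$th difference of $F$ in its first argument, with step $\pi/z$. By (C.4),
$$\|\Delta\|_1\le4\ell\Big(\frac{\pi e^{C_2}}{2C_1}\Big)^N+O(e^{-\ell^2/8}).$$
With $C_1=\pi e^{C_2+1}$, this is $O(\ell n^{-3})$, which proves (C.3). ∎

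### D Proof of Theorem 3.3

Let $\kappa$ be the minimizer in (3.1). Differentiation gives
$$L^2=c_0\int_0^\kappa z^2(\kappa-z)e^{vz^2}dz,\qquad P(v)=c_0\int_0^\kappa z(1-z/\kappa)e^{vz^2}dz. \tag{D.1}$$
The filter and the prior below follow Pinsker (1980), and the use of the van Trees inequality follows Belitser and Levit (1995). The new step is to obtain the factor $e^{vz^2}$ in both bounds.

**Lower bound.** Fix a small $\eta>0$, and choose $q$ with $\varrho\ge1-\eta$. In (C.2), use the frequencies with $z_l=\omega_l/\sqrt n\in[\eta,\kappa-\eta]$, and set
$$\nu_l=\frac{\sigma^2\omega_le^{vz_l^2}}{2A^2n^2},\qquad\rho_l^2=(1-\eta)\nu_l(\kappa/z_l-1).$$
There are $O(\sqrt n)$ coordinates, each $O(n^{-3/4})$. So every $h_\theta$ is a psf, and $\|h_\theta-h_0\|^2\le C/n$.

By (D.1), $\limsup\sum\omega_l^2\rho_l^2\le(1-\eta)L^2$. The law of large numbers and (C.1) then show that $h_\theta\in\mathcal N_n$ with probability tending to one. We may project any estimator onto the ball $\|f-h_0\|^2\le C/n$, which does not increase its loss at any $h_\theta$. The event $h_\theta\notin\mathcal N_n$ then contributes $o(1/n)$ to its Bayes risk.

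Let $\tau_i=1/2+T_i/\sqrt n$, with the $T_i$ independent and uniform on $[-B,B]$. We claim that, for a sufficiently large fixed $B$, we can take
$$I_l=(1+\eta)/\nu_l. \tag{D.2}$$

One standardized column is $X=\mu_T+\xi$, where $\xi$ is standard normal in $R^n$ and $\mu_t$ is the mean at displacement $t/\sqrt n$. Define the vectors
$$d=-\frac{A}{\sigma\sqrt n}\big(g_0'(x_j)\big)_j,\qquad a_t=\sqrt{\frac{\omega_l}{2n}}\big(u_{\omega_l}(x_j-t/\sqrt n)\big)_j.$$
Then $\partial\mu_t/\partial\theta_l=\gamma_la_t$, where $\gamma_l^2=2A^2n/(\sigma^2\omega_l)$. Uniformly in $l$, $\theta$, and $t,t'\in[-B,B]$,
$$\begin{gathered}
|d|^2\to1/v,\qquad\langle a_t,d\rangle\to0,\qquad\langle a_t,a_{t'}\rangle=\varrho\cos\{z_l(t-t')\}+o(1),\\
|\mu_t-\mu_{t'}-(t-t')d|\to0.
\end{gathered}\tag{D.3}$$
The first three statements follow from Riemann sums, whose errors are $O(\omega_l/n)$, and the Riemann–Lebesgue lemma. For the last, apply Taylor's formula to $g_0$. The perturbation $u=\sum\theta_lu_{\omega_l}$ is negligible, because (C.1) gives, for every shift $a$,
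$$\sum_ju(x_j-a)^2\le C(n\|u\|^2+n^{-1}\|u'\|^2)=O(n^{-1/2}).$$

The score of $X$ for $\theta_l$, divided by $\gamma_l$, is
$$\int\langle a_t,\xi+\mu_T-\mu_t\rangle\,\Pi(dt),\qquad
\Pi(dt)\propto e^{\langle\mu_t-\mu_T,\xi\rangle-|\mu_t-\mu_T|^2/2}\,1_{\{|t|\le B\}}dt.$$
Replace $\mu_t-\mu_T$ by $(t-T)d/(|d|\sqrt v)$, and replace $a_t$ by its projection $a_t^\perp$ orthogonal to $d$. By (D.3) and Hölder's inequality, this changes the expression by $o(1)$ in mean square. Indeed, all the vectors multiplying $\xi$ are bounded, so the exponentials have bounded moments of every order. By Jensen's inequality, so do the reciprocals of their integrals over $[-B,B]$.

After the replacement, $\Pi$ becomes the law $\Pi_*=N(T+\sqrt v\,\zeta,v)$ conditioned on $[-B,B]$, where $\zeta=\langle d,\xi\rangle/|d|$. The pair $(T,\zeta)$ is independent of the process $\langle a_t^\perp,\xi\rangle$. So the information in one column is
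$$\gamma_l^2\Big\{\varrho\,E\Big|\int e^{iz_lt}\,\Pi_*(dt)\Big|^2+o(1)\Big\}.$$
As $B\to\infty$, the effect of the conditioning vanishes in probability, and the expectation tends to $e^{-vz_l^2}$ uniformly in $z_l$. Since $n\gamma_l^2e^{-vz_l^2}=1/\nu_l$, this proves (D.2).

By (C.2), the Bayes risk is at least
$$(1-C\eta)\sum_l\nu_l(1-z_l/\kappa)\sim(1-C\eta)\frac{c_0}n\int_\eta^{\kappa-\eta}z(1-z/\kappa)e^{vz^2}dz.$$
Let $\eta\to0$ and use (D.1).

**Upper bound.** Fix an integer $p\ge2$, and put $v_p=vp/(p-1)$. Let $\widetilde\tau_i$ be the projection of $p(An)^{-1}\sum_{p\mid j}y_jZ_{ij}$ onto $[r_0,1-r_0]$. Then $E(\widetilde\tau_i-\tau_i)^4=O(n^{-2})$.

On the remaining pixels, write
$$\langle u,Z_i\rangle_*=\frac p{(p-1)n}\sum_{p\nmid j}u(y_j)Z_{ij}.$$
This is an average of $p-1$ Riemann sums of mesh $p/n$. With $w=-g_0'/(A\|g_0'\|^2)$, define the one-step estimator
$$\widehat\tau_i=\widetilde\tau_i+\langle w(\cdot-\widetilde\tau_i),Z_i\rangle_*.$$

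Let $\Gamma(a)=A\int w(y)g(y+a)\,dy$. Since $w$ is odd, $\Gamma(0)=0$. Uniformly on $\mathcal N_n$, we have $\Gamma'(0)\to-1$ and $|\Gamma''|\le C$. Conditioning on $\widetilde\tau_i$ and applying Lemma A.1 with $\alpha=3/2$, we obtain
$$\widehat\tau_i-\tau_i=\sqrt{v_p/n}\,\zeta_i+e_i,\qquad Ee_i^2=o(1/n), \tag{D.4}$$
uniformly, where the $\zeta_i$ are independent standard normal variables.

Put $z=\omega/\sqrt n$, $\lambda(z)=(1-z/\kappa)_+$, and
$$S(\omega)=n^{-1}\sum_i\langle\cos\{\omega(\cdot-\widehat\tau_i)\},Z_i\rangle_*.$$
Our estimator is
$$\widetilde h=h_0+1_{\mathcal D}\,\mathcal F^{-1}\big[\lambda(z)\{e^{v_pz^2/2}S/A-\mathcal Fh_0\}\big].$$
As before, $S=AG\phi_n+R_1+N$. By (D.4), $E(\phi_n-e^{-v_pz^2/2})^2\le\omega^2o(1/n)$. Since $\int G^2\omega^3d\omega\le C$, replacing $\phi_n$ by $e^{-v_pz^2/2}$ changes $\widetilde h$ by $o(1/n)$ in mean squared norm. The same holds for deleting $R_1$, which is $O(n^{-3/2})$.

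In column $i$, replace the component of the non-pilot noise along the vector $w(\cdot-\widetilde\tau_i)$ by an independent copy. This gives
$$\varepsilon_i=\varepsilon_i'+\chi_iw(\cdot-\widetilde\tau_i),\qquad E\chi_i^4=O(n^{-2}),$$
where $\varepsilon_i'$ has i.i.d. $N(0,\sigma^2)$ entries and is independent of $(\widetilde\tau_i,\widehat\tau_i)$. Because $w$ is odd and smooth, the second summand contributes at most
$$Cn^{-1}\sum_i|\chi_i|\{|\widehat\tau_i-\widetilde\tau_i|(1+\omega)^{-2}+n^{-3/2}\}$$
to $|N(\omega)|$. Its effect on $\widetilde h$ has mean squared norm $O(n^{-2})$.

Two terms remain in $\widetilde h-h$. The first is deterministic, and it has squared norm at most
$$\frac1{2\pi}\int_0^\infty(1-\lambda)^2(G-\mathcal Fh_0)^2\omega\,d\omega\le\frac{L^2}{\kappa^2n}.$$
The second is due to the $\varepsilon_i'$, and it has mean zero. By (B.9), with $\Lambda=\lambda e^{v_pz^2/2}/A$ and $K=\kappa\sqrt n$, its variance at $\mathbf x$ is at most
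$$\frac p{p-1}\,\frac{\sigma^2}{4\pi A^2n^2}\int_0^\infty\lambda^2e^{v_pz^2}J_0(\omega|\mathbf x|)^2\omega^2d\omega.$$
Integrate over $\mathcal D$, using
$$\int_{\mathcal D}J_0(\omega|\mathbf x|)^2d\mathbf x=\pi r^2\{J_0(r\omega)^2+J_1(r\omega)^2\}\sim2r/\omega.$$
It follows that
$$\limsup_n\ n\sup_{h,\tau}E\|\widetilde h-h\|^2\le\frac{L^2}{\kappa^2}+\frac{p\,c_0}{p-1}\int_0^\kappa z\lambda(z)^2e^{v_pz^2}dz.$$
The right side tends to $P(v)$ as $p\to\infty$. ∎

### E Proof of Proposition 3.4

The product $\widehat A_J\widehat h_J$ is the least squares estimator of $Ah$ in the span of $\cos(k\pi|\mathbf x|^2/r^2)$, $0\le k<J$. These functions are orthogonal on $\mathcal D$, with norms bounded above and below, and we normalize them. Since Fresnel integrals are bounded, the projection of the $k$th function is $O((1+k)^{-1/2})$ uniformly.

The $n\times J$ design matrix $\mathbf B$ of the averaged data therefore satisfies $\operatorname{tr}(\mathbf B'\mathbf B)\le Cn\log J$. So at least $J/2$ eigenvalues of the coefficient covariance matrix $(\sigma^2/n)(\mathbf B'\mathbf B)^{-1}$ exceed $cJ/(n^2\log J)$.

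Intersect the span of the corresponding eigenfunctions with the orthogonal complement of $h$. The resulting space has dimension $k\ge J/2-1$. The projection of $\widehat A_J(\widehat h_J-h)$ onto it equals the projection of $\widehat A_J\widehat h_J$. This projection is Gaussian, with covariance at least $cJ/(n^2\log J)$ times the identity.

By Anderson's inequality, its squared norm is stochastically at least $cJ\chi_k^2/(n^2\log J)$. The proposition follows because $\chi_k^2/k\to1$ in probability. ∎
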